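# Patch approximations of randomly perturbed multi-objective mixed-integer convex problems

Claude

*Autonomous unpublished manuscript*

The Pareto front of a mixed-integer convex problem with $d$ objectives can be approximated by taking convex hulls of points within each of its convex patches. For accuracy $\epsilon$ in the unit cube, one patch needs $O(\epsilon^{-(d-1)/2})$ points, whereas many patches can need order $\epsilon^{-(d-1)}$. We ask how many objectives must be randomly perturbed for the convex rate to return.

Fix $d$, perturb the coefficients of $m$ bounded integer variables in $s\ge1$ objectives with density parameter $\phi$, and let $\epsilon\le 1/(2m\phi)$. If at most two objectives remain unperturbed, then $O((m\phi/\epsilon)^{(d-1)/2})$ points suffice in expectation, whatever the number of patches. The only exception is $d=3$, $s=1$, where the square root of a logarithm appears. Each further unperturbed objective adds $1/2$ to the exponent of $1/\epsilon$. If $m$ exceeds a constant times $\log^2(1/\epsilon)$, all bounds are attained up to constants when each variable receives the same noise in all perturbed objectives. The exponents of $\epsilon$ are also sharp for independent noise.

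## 1 Introduction

We consider multiobjective mixed-integer convex (MOMIC) problems of the form

$$\begin{aligned}&\min\ f(x,y)+(0,Cy)\\ &\text{s.t. } x\in\mathcal X_C,\quad y\in\mathcal X_I\subset\{0,\dots,K\}^m.\end{aligned}\tag{1.1}$$

Here $\mathcal X_C$ is nonempty, compact and convex, $\mathcal X_I$ is arbitrary, and $f$ consists of $d\ge2$ real-valued convex functions. The random matrix $C\in\mathbb R^{s\times m}$ models imprecise costs of the integer decisions in the last $s\ge 1$ objectives. The first $u=d-s$ objectives are not perturbed. Fixing $y$ gives a convex problem, whose front is called a *patch*.

Lammel et al. (2024) approximate the front from inside by the union of the convex hulls of the points computed in each patch. They avoid refining dominated parts, and they restrict patches by box constraints on the objectives. Their convergence bounds are sums over all patches and do not reflect what is saved by domination. It is natural to ask whether convex hulls remain useful when there are exponentially many patches.

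In the worst case they do not. A grid gives an approximation with $O(\epsilon^{1-d})$ points without any convexity (Papadimitriou and Yannakakis (2000)). Placing one-point patches on an antichain of the $2\epsilon$-grid shows that this is optimal, already for $m=O(\log(1/\epsilon))$.

A single convex set needs only $O(\epsilon^{-(d-1)/2})$ vertices (Bronshtein and Ivanov (1975); see Dudley (1974) for facets and Arya et al. (2023) for thin bodies). The convex Pareto sets of Diakonikolas and Yannakakis (2008) allow combinations of different integer assignments, which are in general not attainable. Diessel (2022) approximates bicriteria MOMIC fronts by attainable segments.

Smoothed analysis (Spielman and Teng (2004)) has been applied to the purely integer case. Beier and Vöcking (2004), Röglin and Teng (2009) and Moitra and O'Donnell (2012) bound the expected number of Pareto optima when all objectives but *one* are linear and perturbed. Brunsch and Röglin (2015) obtain $O(m^{2(d-1)}\phi^{d-1})$ for unimodal densities bounded by $\phi$. Such results cannot extend to two unperturbed objectives, which alone can make every integer assignment efficient.

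We show that for patch approximation the threshold lies at *two* unperturbed objectives. For $0<\epsilon\le1/(2M)$ put

$$R(M,\epsilon)=\begin{cases}(M/\epsilon)^{(d-1)/2}&\text{if }u\le2\text{ and }(d,s)\ne(3,1),\\[1mm] (M/\epsilon)\sqrt{\log(1/(M\epsilon))}&\text{if }(d,s)=(3,1),\\[1mm] M^{(s+1)/2}\,\epsilon^{-(d+u-3)/2}&\text{if }u\ge3.\end{cases}$$

For fixed $d$ and $K$ and the perturbations of section 2.2, the front in the unit cube has an $\epsilon$-approximation of expected size $O(R(m\phi,\epsilon))$ (Theorem 4.1). No smoothness of the patches is required. Within this class of perturbations the bound is optimal once $m$ exceeds a constant times $\log^2(1/\epsilon)$ (Theorem 5.3).

For example, with three objectives, noise in a single cost function lowers the exponent of $1/\epsilon$ from $2$ to $1$, although all patches may still contribute to the front. We know of no earlier smoothed bound on the size of patch approximations.

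## 2 Approximating the Pareto front of a perturbed problem

We write $z=(z',z'')\in\mathbb R^u\times\mathbb R^s$ and let $e$ be the vector of ones of the appropriate length. Constants in $O$, $\lesssim$ and $\gtrsim$ depend only on $d$ and $K$.

### 2.1 Measuring the size of an approximation

The upper image of patch $y$ is the closed convex set

$$P_y=f(\mathcal X_C,y)+(0,Cy)+\mathbb R^d_\ge ,$$

and $U=\bigcup_yP_y$. An *$\epsilon$-approximation* consists of finite, possibly empty, sets $Z_y$ of Pareto points of the patches such that

$$z+\epsilon e\in\bigcup_y\left(\operatorname{conv}Z_y+\mathbb R^d_\ge\right)\quad\text{for all }z\in U\cap[0,1]^d .$$

If the front lies in the unit cube, this says that the inner approximation of Lammel et al. (2024) has epsilon indicator at most $\epsilon$ with respect to the true front.

Let $N(\epsilon)$ be the least possible value of $\sum_y|Z_y|$. For upper bounds we may store arbitrary points of $P_y$, because each can be replaced by a Pareto point of the patch below it.

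### 2.2 The perturbation model

**Definition 2.1.** *Write the $j$-th column of $C$ as $a_j+c_je$, where $c_j$ is its last entry. For $\phi\ge1$, we call $C$ $\phi$-smooth if its columns are independent and lie in $[-1,1]^s$, and if, conditionally on $a_j$, the entry $c_j$ has a density bounded by a number $\phi_j=\phi_j(a_j)$ with $\mathbb E\phi_j\le\phi$.*

For $s=1$ this is the usual model of independent coefficients with densities at most $\phi$.

For general $s$ it includes independent entries with unimodal densities $\rho_i\le\phi_0$, with $\phi=s\phi_0$. Indeed, for one column, $\mathbb E\phi_j=\int\operatorname{ess\,sup}_c\prod_i\rho_i(a_i+c)\,da$, where $a_s=0$. The supremum is at most half the total variation in $c$. The integral is therefore at most half the sum of the total variations of the $\rho_i$, each of which is at most $2\phi_0$.

## 3 Constructing a small patch approximation

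Noise separates the patches at scale $r\approx1/(m\phi)$ in the perturbed objectives. In the other objectives, a patch may be needed only in a strip of much smaller width $t$. We first approximate one patch in a box with these side lengths. We then count the relevant patches and choose the boxes.

### 3.1 Approximating a convex patch inside a box

Let $\epsilon\le t\le r$, with $t=r$ if $u=0$. Put $\ell_i=t$ for $i\le u$ and $\ell_i=r$ for $i>u$. A *$(t,r)$-box* is a translate of $\prod_i[0,\ell_i]$. Define

$$n(t)=\Big(\frac t\epsilon\Big)^{u/2}\Big(\frac r\epsilon\Big)^{(s-1)/2}L(t),\qquad L(t)=\begin{cases}1&\text{if }s\ge2,\\ \min\{t/\epsilon,\ \log(2r/t)\}^{1/2}&\text{if }s=1.\end{cases}$$

The next proof adapts the projection method of Dudley and of Bronshtein and Ivanov to such boxes.

**Lemma 3.1.** *Every compact convex subset $B$ of a $(t,r)$-box contains a set $Z$ with $|Z|\lesssim n(t)$ and $B+\epsilon e\subset\operatorname{conv}Z+\mathbb R^d_\ge$.*

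*Proof.* Assume $B\subset\prod_i[0,\ell_i]$. By separation, it suffices that for every $z^*\in B$ and nonzero $w\ge0$ some $z\in Z$ satisfies

$$w^T(z-z^*)\le\epsilon\|w\|_1.\tag{3.1}$$

*A grid estimate.* Let $H$ be a set of coordinates. For $i\in H$ let $\omega_i\ge\epsilon/\ell_i$ be given, and suppose $w_i\le\omega_i$. Put $\|v\|^2=\sum_{i\in H}\omega_iv_i^2/\ell_i$. Choose a grid $\Pi$ that is $\sqrt\epsilon$-dense in $\prod_{i\in H}[-\ell_i,\ell_i]$ for this norm, with

$$|\Pi|\lesssim\prod_{i\in H}(\ell_i\omega_i/\epsilon)^{1/2}.$$

Set $p_i^*=z_i^*-\ell_iw_i/\omega_i$ and take $p\in\Pi$ with $\|p-p^*\|^2\le\epsilon$. For every $z$,

$$\begin{aligned}\tfrac12\|z-p\|^2-\tfrac12\|z^*-p\|^2&=\sum_{i\in H}w_i(z_i-z_i^*)+\langle p^*-p,z-z^*\rangle+\tfrac12\|z-z^*\|^2\\&\ge\sum_{i\in H}w_i(z_i-z^*_i)-\epsilon/2.\end{aligned}\tag{3.2}$$

Now consider the weights with $0\le w\le\omega$ and $w_j=\omega_j$ for a fixed $j$. Let $H$ contain all other coordinates. For each $p\in\Pi$, store a solution of

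$$\min_{z\in B}\ \omega_jz_j+\tfrac12\|z-p\|^2.\tag{3.3}$$

By (3.2), for each of these weights one of the stored points satisfies $w^T(z-z^*)\le\epsilon/2$.

*The case $s\ge2$ or $t=r$.* Normalize $\|w\|_\infty=1$, and use bounds $\omega=(e,\lambda e)$.

If $\|w''\|_\infty<t/r$, then $w_j=1$ for some $j\le u$. Taking $\lambda=t/r$ handles these weights with $O((t/\epsilon)^{(d-1)/2})$ points.

Otherwise, multiply $w$ by a factor in $[1/2,1]$ so that $\lambda=\|w''\|_\infty$ is either $t/r$ or a power of two in $(t/r,1]$. Then $\|w\|_1\ge1/2$, and $w_j=\lambda$ for some $j>u$. Each such $\lambda$ costs $O((t/\epsilon)^{u/2}(\lambda r/\epsilon)^{(s-1)/2})$ points. For $s\ge2$ the sum is geometric, and for $t=r$ it has one term.

*The case $s=1$.* Again let $\|w\|_\infty=1$. Weights with $w_d=1$ cost $O((t/\epsilon)^{u/2})$ points by (3.3).

Suppose $w_j=1$ with $j\le u$. Take $H=\{1,\dots,u\}\setminus\{j\}$ and $\omega_i=1$. For each of the $O((t/\epsilon)^{(u-1)/2})$ grid points $p$, put

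$$\eta(z)=z_j+\tfrac12\|z-p\|^2-(t/r)z_d .$$

Its values on $B$ lie in an interval of length $2ut$. By (3.2) with $\mu=w_d+t/r$, it suffices to store a set that contains an $\epsilon/2$-minimizer of $\eta(z)+\mu z_d$ for every $\mu\in[t/r,2]$.

One way is to cut the range of $\eta$ into closed intervals of length $\epsilon/2$ and to minimize $z_d$ over each preimage. This takes $O(t/\epsilon)$ points.

If $L_0=\log(2r/t)\le t/\epsilon$, fewer points suffice. Let $z^\mu$ be an exact minimizer and $\eta^\mu=\eta(z^\mu)$. Optimality of $z^\nu$ gives $z_d^\nu-z_d^\mu\le(\eta^\mu-\eta^\nu)/\nu$. Hence

$$0\le(\eta^\nu+\mu z_d^\nu)-(\eta^\mu+\mu z_d^\mu)\le(\eta^\nu-\eta^\mu)(1-\mu/\nu).\tag{3.4}$$

In particular, $\eta^\mu$ is nondecreasing. Tile the plane with cells of width $\gamma=\sqrt{L_0\epsilon/t}\le1$ and height $\epsilon/(4\gamma)$. The chain of points $(\log\mu,\eta^\mu)$ meets $O(\sqrt{L_0t/\epsilon})$ cells. Store one minimizer per cell. Within a cell $|1-\mu/\nu|\le2\gamma$, so (3.4) is at most $\epsilon/2$.

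In both situations the total over all grid points is $O(n(t))$. $\square$

### 3.2 Counting the active patches

In the rest of this section and in section 4, $C$ is $\phi$-smooth, $r=1/\lceil m\phi\rceil$ and $G=r\mathbb Z^s\cap[0,1)^s$. For $z'\in\mathbb R^u$ and $b\in G$, the set of *active* patches is

$$Y(z',b)=\begin{cases}\{y:(z',b+re)\in P_y\}&\text{if }(z',b)\notin U,\\ \emptyset&\text{otherwise.}\end{cases}$$

For $u\ge1$ let $\bar Y(\xi,b)=\bigcup_{\tau\in\mathbb R}Y(\xi+\tau e,b)$. The sets in this union are nested, so the union equals one of them.

A *pattern* is an index set $S\subset\{1,\dots,m\}$ together with values $\alpha_j<\beta_j$ in $\{0,\dots,K\}$ for $j\in S$. A nonempty set $Y$ *shatters* the pattern if its projection to $S$ contains $\prod_{j\in S}\{\alpha_j,\beta_j\}$. The following is the counting lemma of Pajor (1985) in the setting of Natarajan (1989).

**Lemma 3.2.** *Every $Y\subset\{0,\dots,K\}^m$ shatters at least $|Y|$ patterns.*

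*Proof.* Use induction on $m$, the case $m=0$ being trivial. Split $Y$ according to the last coordinate. Suppose a pattern in the other coordinates is shattered by exactly $\nu\ge1$ parts. Then $Y$ shatters this pattern and $\binom\nu2$ extensions of it, and $1+\binom\nu2\ge\nu$. $\square$

We combine this with conditioning on all but a few coefficients, as in the generalized winner gap of Röglin and Teng (2009).

**Lemma 3.3.** *For fixed $\xi\in\mathbb R^u$,*

$$\text{(i)}\quad\mathbb E\sum_{b\in G}|Y(\xi,b)|\lesssim r^{1-s},\qquad\text{(ii)}\quad\mathbb E\sum_{b\in G}|\bar Y(\xi,b)|\lesssim r^{-s}\quad(u\ge1).$$

*Proof.* We start with (ii). The grid $G$ is covered by at most $sr^{1-s}$ progressions $b_0+he$ with $h\in r\mathbb Z\cap[0,1)$. Fix one of them, and fix a pattern with $|S|=k$. Condition on all $a_j$ and on the $c_j$ with $j\notin S$.

Let $\sigma^0=\alpha$. Let $\sigma^1,\dots,\sigma^k$ be the vectors obtained from $\alpha$ by replacing one entry $\alpha_j$ by $\beta_j$. Define

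$$\Gamma_i(\tau)=\min\{h\in\mathbb R:(\xi+\tau e,b_0+he)\in P_y\text{ for some }y\text{ with }y_S=\sigma^i\}-c_S^T\sigma^i,$$

with $\min\emptyset=\infty$. The coefficients $c_S$ translate all patches in this minimum by $(0,(c_S^T\sigma^i)e)$. Thus $\Gamma_i$ does not depend on $c_S$. It is nonincreasing in $\tau$.

Suppose $\bar Y(\xi,b_0+he)$ shatters the pattern. Then there is a single $\tau$ with

$$h<\Gamma_i(\tau)+c_S^T\sigma^i\le h+r\qquad(i=0,\dots,k).\tag{3.5}$$

Let $W\subset\mathbb R^{k+1}$ be the closed $r$-neighbourhood, in the maximum norm, of those points $\Gamma(\tau)$ that satisfy $\|\Gamma(\tau)\|_\infty\le Kk+1$. These points form a chain, so they meet $O((k+1)^2/r)$ cells of the $r$-grid. Therefore

$$\operatorname{vol}W\lesssim(k+1)^2(3r)^k .$$

By (3.5), the linear map $\Lambda(h',c_S)=(h'-c_S^T\sigma^i)_{i=0}^k$ takes a value in $W$ for every $h'\in[h,h+r)$. Its determinant has absolute value $\prod_{j\in S}(\beta_j-\alpha_j)\ge1$. Integrating over $h'$ and $c_S$ gives, conditionally,

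$$\sum_h\mathbb P\big(\bar Y(\xi,b_0+he)\text{ shatters the pattern}\big)\le\frac{\operatorname{vol}W}{r}\prod_{j\in S}\phi_j .$$

By independence, the product has expectation at most $\phi^k$. There are at most $(mK^2)^k/k!$ patterns of size $k$, and $m\phi r\le1$. By Lemma 3.2, each progression contributes at most a constant times

$$\frac1r\sum_{k\ge0}\frac{(k+1)^2(3K^2)^k}{k!}\lesssim\frac1r .$$

This proves (ii). For (i), only $\tau=0$ occurs. Then $\operatorname{vol}W\le(2r)^{k+1}$, which gains a factor $r$. $\square$

### 3.3 Construction scheme

Let $\epsilon\le r$. For $u\ge1$, consider a pair $(y,b)$ for which the slices $\{z':(z',b+re)\in P_y\}$ and $\{z':(z',b)\in U\}$ are both nonempty. For $\xi\in\mathbb R^{u-1}\times\{0\}$ put

$$\tau^-(\xi)=\min\{\tau:(\xi+\tau e,b+re)\in P_y\},\qquad \tau^+(\xi)=\min\{\tau:(\xi+\tau e,b)\in U\}.$$

The slices are closed upper sets that are bounded below. Both functions are therefore finite and 1-Lipschitz in the maximum norm. The *width*

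$$t(\xi)=\min\{\tau^+(\xi)-\tau^-(\xi),\ r\}$$

is 2-Lipschitz, and $t(\xi)>0$ implies $y\in\bar Y(\xi,b)$.

Apply Vitali's covering lemma to the maximum-norm balls with centre $\xi$ and radius $t(\xi)/4$, where $\|\xi\|_\infty\le1$ and $t(\xi)\ge\epsilon$. It yields disjoint balls, with centres $\xi_i$ and widths $t_i=t(\xi_i)$, whose fivefold enlargements cover all these $\xi$. Let $T_i\subset\mathbb R^u$ be the cube of side $14t_i$ centred at $\xi_i+\tau^+(\xi_i)e$. For $u=1$ the only value is $\xi=0$, and it has measure one.

**Construction.**

1. Store each minimal element of $U\cap\big((\epsilon\mathbb Z^u\cap[0,2]^u)\times G\big)$ in a patch containing it.
2. For all $g\in r\mathbb Z^u\cap[0,1]^u$, $b\in G$ and $y\in Y(g,b)$, apply Lemma 3.1 to $P_y\cap([g-re,g]\times[b,b+re])$.
3. If $u\ge1$, then for all pairs $(y,b)$ as above and all their cubes $T_i$, split $T_i\times[b,b+re]$ into $14^u$ boxes of type $(t_i,r)$. Apply Lemma 3.1 to $P_y$ in each.

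**Lemma 3.4.** *The construction gives a $2\epsilon$-approximation.*

*Proof.* Let $z\in P_y\cap[0,1]^d$, and choose $b\in G$ with $b\le z''\le b+re$. Then $(z',b+re)\in P_y$.

If $(z'+\epsilon e,b)\in U$, round $z'+\epsilon e$ up to the $\epsilon$-grid. This shows that a point of step 1 lies below $z+2\epsilon e$.

If $(z'+re,b)\notin U$, round $z'$ up to $g\in r\mathbb Z^u$. Then $y\in Y(g,b)$, and step 2 covers $z$. For $u=0$ these two cases are exhaustive.

Otherwise write $z'=\xi+\tau e$ with $\xi_u=0$, so that $\|\xi\|_\infty\le1$. We have $\tau^-(\xi)\le\tau$ and $\tau+\epsilon<\tau^+(\xi)\le\tau+r$. Hence $t(\xi)\ge\epsilon$ and $0\le\tau^+(\xi)-\tau\le t(\xi)$.

Choose $i$ with $\|\xi-\xi_i\|_\infty\le5t_i/4$. The Lipschitz bounds give $t(\xi)\le7t_i/2$ and $|\tau-\tau^+(\xi_i)|\le5t_i$. Thus $z'\in T_i$, and step 3 covers $z$. $\square$

## 4 The expected size of the approximation

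**Theorem 4.1.** *For every problem (1.1) with $\phi$-smooth $C$ and every $0<\epsilon\le1/(2m\phi)$,*

$$\mathbb E\,N(\epsilon)\lesssim R(m\phi,\epsilon).$$

*Proof.* We have $\epsilon\le1/(2m\phi)\le r\le1/(m\phi)$. Since $R(M,\epsilon/2)\lesssim R(M,\epsilon)$, it suffices to count the points of the construction.

Step 1 stores at most one point on each grid line parallel to the first axis. This gives $O(\epsilon^{1-u}r^{-s})$ points if $u\ge1$, and $O(r^{1-d})$ points if $u=0$.

By Lemma 3.3(i), step 2 treats $O(r^{1-d})$ triples $(g,b,y)$ in expectation. Each costs $O((r/\epsilon)^{(d-1)/2})$ points, for a total of $O((r\epsilon)^{-(d-1)/2})$. This settles $u=0$.

Now let $u\ge1$. For each pair $(y,b)$, the Vitali balls are disjoint, have volume $(t_i/2)^{u-1}$ and lie in $[-2,2]^{u-1}$. On the $i$-th ball $t(\xi)\ge t_i/2$, so $y\in\bar Y(\xi,b)$ there. Lemma 3.3(ii) gives

$$\mathbb E\sum_{y,b}\sum_it_i^{\,u-1}\lesssim\int_{[-2,2]^{u-1}}\mathbb E\sum_b|\bar Y(\xi,b)|\,d\xi\lesssim r^{-s}.$$

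Since $\epsilon\le t_i\le r$, the expected cost of step 3 is at most a constant times

$$\max_{\epsilon\le t\le r}r^{-s}t^{1-u}n(t)=r^{-(s+1)/2}\epsilon^{-(d-1)/2}\max_{\epsilon\le t\le r}t^{1-u/2}L(t).\tag{4.1}$$

The values $t=\epsilon$ and $t=r$ show that (4.1) also bounds steps 1 and 2. It remains to evaluate the last maximum.

- For $u=1$ it is $O(r^{1/2})$, because $t\log(2r/t)\lesssim r$.
- For $u=2$ it equals $1$ if $s\ge2$, and it is at most $\sqrt{\log(2r/\epsilon)}$ if $s=1$.
- For $u\ge3$ it is at most $\epsilon^{1-u/2}$, because $L(t)\le\sqrt{t/\epsilon}$.

In each case, (4.1) is $O(R(m\phi,\epsilon))$. $\square$

Formula (4.1) explains the threshold. The number of boxes of width $t$ is proportional to $t^{1-u}$, and the number of points in each is proportional to $t^{u/2}L(t)$. The two powers cancel exactly when $u=2$.

For $u\le1$ the construction also bounds the number of subproblems.

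**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $u\le1$. After solving $O((m\phi)^s)$ convex problems per patch, none of which depends on $\epsilon$, an $\epsilon$-approximation can be computed with an expected total of $O((m\phi/\epsilon)^{(d-1)/2})$ further convex problems.*

*Proof.* For each patch and each $b\in r\mathbb Z^s\cap[0,1]^s$, test whether $b\in P_y$ if $u=0$, and compute $\min\{z_1:(z_1,b)\in P_y\}$ if $u=1$. This determines step 1 and all active sets.

For $u=1$, step 3 can use the single cube $[\tau^+(0)-r,\tau^+(0)]\times[b,b+re]$ for each pair with $y\in\bar Y(0,b)$. By Lemma 3.3, steps 2 and 3 then involve $O(r^{1-d})$ cubes of side $r$ in expectation.

Each cube needs $O((r/\epsilon)^{(d-1)/2})$ problems (3.3). One more problem per stored point replaces it by a Pareto point of its patch. Run this procedure with $\epsilon/2$. $\square$

## 5 Examples that attain the bound

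In our examples, as in the first three test problems of Lammel et al. (2024), all patches are translates of one patch. In this section $\epsilon\le t\le r\le1/48$ are free parameters, with $t=r$ if $u=0$. The sides $\ell_i$ are as in section 3.1.

### 5.1 The shape of a patch

We take $Q=F+\mathbb R^d_\ge$, where $F\subset\prod_i[0,\ell_i]$ is the graph of a convex, nonincreasing function $\psi$. Let $n_Q$ be the least size of a set $Z\subset Q$ with $F+\epsilon e\subset\operatorname{conv}Z+\mathbb R^d_\ge$.

**Lemma 5.1.**

(a) *The graph of $z_d=\frac1d\sum_{i<d}(\ell_i-z_i)^2/\ell_i$ over $\prod_{i<d}[0,\ell_i]$ has $n_Q\gtrsim(t/\epsilon)^{u/2}(r/\epsilon)^{(s-1)/2}$.*

(b) *Let $(d,s)=(3,1)$, $t=\sqrt{r\epsilon}$ and $L_1=\log(r/t)\ge1$. The graph of*

$$z_1=\frac{(t-z_2)^2}{2t}+\frac t{2L_1}\log\frac r{z_3}$$

*over $[0,t]\times[t,r]$ has $n_Q\gtrsim(t/\epsilon)\sqrt{L_1}$.*

*Proof.* We may assume $Z\subset F$. At the graph point over $p$, take the supporting weight whose entries are $1$ and $-\nabla\psi(p)$. In both cases it has $\ell_1$-norm at most 3. So $Z$ contains the graph point over some $q$ with

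$$\psi(q)-\psi(p)-\nabla\psi(p)^T(q-p)\le3\epsilon .$$

In (a), this forces $|q_i-p_i|\le\sqrt{3d\ell_i\epsilon}$ for all $i<d$. Comparing volumes proves the claim.

In (b), put $v=\log(q_3/p_3)$. We obtain $|q_2-p_2|\le\sqrt{6t\epsilon}$ and $\exp(v)-1-v\le6L_1\epsilon/t$. Since $t/\epsilon=r/t\ge L_1$, the number $v$ is bounded, and hence $|v|\lesssim\sqrt{L_1\epsilon/t}$. In the coordinates $(p_2,\log p_3)$, each $q$ thus serves an area of $O(\epsilon\sqrt{L_1})$. The total area is $tL_1$. $\square$

### 5.2 Placing the patches

We number the positions by a Gray code and leave a larger gap wherever a higher bit changes.

Let $o(\nu)$ be the exponent of 2 in the positive integer $\nu$. Bit $j\ge0$ of the reflected Gray code of $k$, written $g_j(k)$, is the parity of the number of $\nu\in\{1,\dots,k\}$ with $o(\nu)=j$. The bits $j<J$ determine any $k<2^J$. Put

$$\gamma_j=\lceil(3/2)^j\rceil,\qquad\pi(k)=\sum_{\nu=1}^k\gamma_{o(\nu)}.$$

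For $k<2^J$ we have $\pi(k)\le\sum_j2^{J-j-1}\gamma_j\le3\cdot2^J$. Moreover,

$$g_j(k)\ne g_j(k^*)\quad\text{implies}\quad|\pi(k)-\pi(k^*)|\ge\gamma_j.\tag{5.1}$$

For $i<d$, let $J_i\ge1$ be maximal with $24\ell_i2^{J_i}\le1$. Consider the integer vectors $k=(k_1,\dots,k_{d-1})$ with $0\le k_i<2^{J_i}$. Their number is of order $t^{-u}r^{1-s}$, and $\Sigma(k)=\sum_{i<d}\pi(k_i)$ lies in $[0,d/(8t)]$.

By the pigeonhole principle, some interval $[\Sigma_0,\Sigma_0+1/(8r)]$ contains $\Sigma(k)$ for a set $\mathcal S$ of vectors with

$$|\mathcal S|\gtrsim t^{1-u}r^{-s}.$$

We call them *sites*. Site $k$ has the position $v(k)\in[0,1/2]^d$ given by

$$v_i(k)=4\ell_i\pi(k_i)\quad(i<d),\qquad v_d(k)=\tfrac12-4r(\Sigma(k)-\Sigma_0).$$

Write $D(k,k^*)=\max_{i<d}|\pi(k_i)-\pi(k_i^*)|$.

**Lemma 5.2.** *Suppose that for each site $k$ some patch has the upper image $Q+v(k)+(0,\delta(k))$, and that the upper image of every other patch is contained in one of these sets. Suppose also that*

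$$0\le\delta(k)\le e/4,\qquad\|\delta(k)-\delta(k^*)\|_\infty\le\frac rd\,D(k,k^*)\tag{5.2}$$

*for all sites. Then $N(\epsilon)\gtrsim t^{1-u}r^{-s}n_Q$.*

*Proof.* Put $\tilde v(k)=v(k)+(0,\delta(k))$. Assign each patch to a site whose set $Q+\tilde v(k)$ contains it.

For $k^*\ne k$, let $\Delta_i=\pi(k_i^*)-\pi(k_i)$ for $i<d$, and let $\Delta_d=-\sum_{i<d}\Delta_i$. These integers sum to zero and do not all vanish. So the largest, $\Delta_i$, is at least $\max\{1,D(k,k^*)/d\}$. Noise occurs only in coordinates with $\ell_i=r$, and (5.2) gives

$$\tilde v_i(k^*)-\tilde v_i(k)\ge3\ell_i\Delta_i>\ell_i+\epsilon .$$

Consequently, no patch assigned to $k^*$ contains a point of $F+\tilde v(k)+\epsilon e$.

The set $F+\tilde v(k)$ lies in $U\cap[0,1]^d$. It must therefore be approximated by points stored in patches assigned to $k$. All of these lie in $Q+\tilde v(k)$, so there are at least $n_Q$ of them. Sum over the sites. $\square$

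### 5.3 Encoding the sites by binary variables

**Theorem 5.3.** *There is a constant $A=A(d)$ such that the following statements hold for all $1\le s\le d$ and $\phi\ge1$, with binary variables.*

(a) *If $\epsilon\le1/(2m\phi)$ and $m\ge A\log^2(1/\epsilon)$, there is a problem (1.1) with $\mathbb E N(\epsilon)\gtrsim R(m\phi,\epsilon)$. Its $\phi$-smooth matrix has columns $c_je$, where the $c_j$ are independent and uniform on $[0,1/\phi]$.*

(b) *If $\epsilon\le1/(2\phi)$ and $m,\phi\ge A\log(1/\epsilon)$, there is a problem (1.1) with $N(\epsilon)\gtrsim R(\phi,\epsilon)$ for every matrix $C$ with entries in $[0,1/\phi]$. This includes independent uniform entries.*

*Proof.* Let $J=\sum_{i<d}J_i\le d\log_2(1/\epsilon)$. For each $i<d$, $j<J_i$ and $\kappa\in\{0,1\}$, reserve a group $(i,j,\kappa)$ of $m_j$ variables.

An assignment $y$ *belongs to* site $k$ if it has exactly one entry 1 in each group $(i,j,g_j(k_i))$ and is zero elsewhere. Let $\mathcal X_I$ consist of all such assignments. Each belongs to only one site.

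Set $\mathcal X_C=\operatorname{conv}F$ and $f(x,y)=x+v(k)$ when $y$ belongs to $k$. This extends to a convex function. Indeed, for each $y^0\in\mathcal X_I$, with site $k^0$, the Hamming distance from a binary $y$ to $y^0$ is affine in $y$. Subtract it from $v_i(k^0)$ and take the maximum over $y^0$. Since $v_i\in[0,1/2]$, the result equals $v_i(k)$ on $\mathcal X_I$.

(a) Take $r=2304d^3/(m\phi)$ and

$$m_j=\left\lceil\frac m8\left(\frac{(3/4)^j}{4d}+\frac1J\right)\right\rceil .$$

For large $A$ we have $r\le1/48$ and $m\ge256J^2$. The groups use at most $2J+m/2\le m$ variables.

Let $\mu_{ij\kappa}$ be the smallest coefficient in a group, so that $\mathbb E\mu_{ij\kappa}\le1/(\phi m_j)$. The cheapest assignment of site $k$ has noise

$$\delta(k)=e\sum_{i,j}\mu_{i,j,g_j(k_i)},$$

and its upper image contains those of all other assignments of $k$. We have

$$\mathbb E\sum_{i,j,\kappa}\frac{\mu_{ij\kappa}}{\gamma_j}\le\frac{64d^2}{m\phi}\sum_{j\ge0}\Big(\frac89\Big)^j=\frac r{4d},\qquad \mathbb E\sum_{i,j,\kappa}\mu_{ij\kappa}\le\frac{16J^2}{m\phi}\le\frac1{16}.$$

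By Markov's inequality, with probability at least $1/2$ the first sum is at most $r/d$ and the second is at most $1/4$. By (5.1),

$$\|\delta(k)-\delta(k^*)\|_\infty\le D(k,k^*)\sum_{i,j,\kappa}\mu_{ij\kappa}/\gamma_j .$$

Thus (5.2) holds with probability at least $1/2$.

(b) Take $m_j=1$ and $r=4d^2/\phi$. For large $A$ we have $r\le1/48$, $m\ge2J$ and $\phi\ge4J$. Each site has one assignment, whose noise satisfies $0\le\delta(k)\le(J/\phi)e$. By (5.1),

$$\|\delta(k)-\delta(k^*)\|_\infty\le D(k,k^*)\sum_{i,j}\frac1{\phi\gamma_j}\le\frac{3d}{\phi}D(k,k^*).$$

Thus (5.2) always holds.

It remains to choose $t$ and $Q$ and to apply Lemma 5.2. In both parts $r/\epsilon\ge8d^2$, so Lemma 5.1(b) is available.

- For $u\le2$, take $t=r$ and Lemma 5.1(a). This gives $N(\epsilon)\gtrsim(r\epsilon)^{-(d-1)/2}$.
- For $(d,s)=(3,1)$, take Lemma 5.1(b) instead. This gives $N(\epsilon)\gtrsim(r\epsilon)^{-1}\sqrt{\log(r/\epsilon)}$.
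- For $u\ge3$, take $t=\epsilon$ and Lemma 5.1(a). This gives $N(\epsilon)\gtrsim r^{-(s+1)/2}\epsilon^{-(d+u-3)/2}$.

Substituting the two values of $r$ proves both statements. $\square$

## 6 Conclusion

For fixed $d$ and $K$, we have determined the largest expected size of an optimal patch approximation in the unit cube under $\phi$-smooth perturbations. It is of order $R(m\phi,\epsilon)$ whenever $\epsilon\le1/(2m\phi)$ and $m\ge A\log^2(1/\epsilon)$. With at least one perturbed objective, the convex exponent $(d-1)/2$ is restored exactly when at most two objectives are unperturbed. Taking $m$ and $\phi$ logarithmic in Theorem 5.3(b) shows that the same threshold holds for independent entries.

Two questions remain. For $s\ge2$, the power of $m$ is shown to be optimal only for noise that is correlated within a column, and it may be smaller for independent entries. Also, Theorem 4.1 counts stored points. Corollary 4.2 bounds the subproblems of our own construction for $u\le1$, but we do not know whether Sandwiching with the dominance test of Lammel et al. (2024) achieves a comparable bound.
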